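# SAMPLE-PATH PRICE EQUILIBRIA: THE EXACT EXPONENT OF NONEXISTENCE IN DISCRETE-CHOICE MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how often the sample-path approximation of a pricing game has a solution. The game has $k\ge2$ single-product firms, and each of $n$ simulated consumers buys one product or nothing. We assume a smooth positive valuation density with exponential tails and a unique, regular equilibrium of the limit game. We prove that the sample game has a pure equilibrium with probability $n^{-\kappa}$, up to powers of $\log n$. The exponent $\kappa$ is positive and is determined by the diversion ratios $D_{ij}$ through a Dirichlet eigenvalue. For two firms, $\kappa=\frac23\big(\pi/\arccos\sqrt{D_{12}D_{21}}-2\big)$. We obtain equally precise estimates for approximate equilibria at every tolerance up to $n^{-2/3}$.

## 1 INTRODUCTION

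This paper identifies a standard equilibrium model on which the direct form of the sample-path method fails, and finds the exact exponent of the failure. In this section we recall the method and explain the difficulty.

The sample-path method fixes a long simulation run and solves the deterministic problem that results. Gürkan, Özge, and Robinson (1996) met an option-pricing problem whose sample objective is a step function. They avoided maximizing it by solving a continuous estimate of the first-order condition. Their theorem shows that, under a generalized nonsingularity condition, such approximations almost surely have solutions for all large $n$. They named stochastic economic equilibrium as an intended application.

With one decision maker, passing to first-order conditions is a matter of convenience and accuracy, since a step function with finitely many values has a maximizer. With several decision makers, existence itself is in question. Is the detour then necessary, or does a long enough run have an equilibrium of its own?

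We answer this question for price competition with discrete-choice demand, a class that includes the logit model. The sample profits converge uniformly, and the limit game may be as well behaved as one likes. Nevertheless, the probability that the sample game has a pure equilibrium tends to zero like a power of $n$.

The reason is that marginal consumers are shared. The consumers whom firm $i$ would lose to firm $j$ by raising its price are those whom $j$ would win by lowering its own. If they are numerous, $j$ wants to cut its price. If they are scarce, $i$ wants to raise its price. An equilibrium must balance these demands at every scale, which amounts to keeping a $2k$-dimensional random walk inside a cone narrower than an orthant.

Section 2 states the results and compares them with earlier work. Section 3 contains the proofs, Section 4 treats logit demand, and Section 5 concludes.

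## 2 PRICE EQUILIBRIA AND SIMULATION

Firm $i\in\{1,\dots,k\}$, $k\geq 2$, has unit cost $\gamma_i$ and chooses a price $x_i\in[\gamma_i,\bar x_i]$. A consumer is a random vector $v\in\mathbb R^k$ of valuations. Option $0$ means buying nothing, and $v_0=x_0=0$. The consumer chooses an option $j$ that maximizes the surplus $v_j-x_j$. Ties are broken by a fixed priority order in which option $0$ comes last.

Let $q_j(x)$ be the probability of choosing $j$, and let $N_i(x)$ be the number of buyers of $i$ among $n$ independent consumers. The *limit game* and the *sample game* have payoffs

$$L_i(x)=(x_i-\gamma_i)q_i(x),\qquad L_{n,i}(x)=(x_i-\gamma_i)N_i(x)/n .$$

A price vector is an *$\epsilon$-equilibrium* if no firm can gain more than $\epsilon$ by changing its own price. Thus a $0$-equilibrium is a pure Nash equilibrium. We make two assumptions.

**(A1)** The vector $v$ has a positive $C^2$ density $\varphi$. The density and its partial derivatives of order at most two are $O(e^{-c|v|})$ for some $c>0$.

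**(A2)** The limit game has exactly one pure equilibrium $x^*$. This point is interior, each $x_i^*$ is the only best reply to $x^*_{-i}$, and the matrix $M_{ij}=-\partial_i\partial_jL_i(x^*)$ is nonsingular with positive diagonal.

Write $y_j=v_j-x_j^*$, so that $y_0=0$. For distinct $i,j\in\{0,\dots,k\}$, let $w_{ij}=w_{ji}>0$ be the density at zero of $y_i-y_j$ on the event that $i$ and $j$ are the two best options. For a firm $i$ we then have

$$\partial_iq_j(x^*)=w_{ij},\qquad -\partial_iq_i(x^*)=\lambda_i:=\sum_{j\ne i}w_{ij},$$

where the sum includes $j=0$. The *diversion ratio* $D_{ij}=w_{ij}/\lambda_i$ is the fraction of the marginal customers of $i$ who would move to $j$.

Define a $k\times k$ matrix $r$ by $r_{ii}=0$ and $r_{ij}=\sqrt{D_{ij}D_{ji}}$, and put

$$A=\begin{pmatrix}0&r\\ r&0\end{pmatrix},\qquad R=\sum_{i,j}r_{ij}.$$

The matrix $I-A$ is positive definite. Indeed, scaling its rows and columns by the numbers $\sqrt{\lambda_i}$ makes it strictly diagonally dominant.

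**Definition 1** *Let $K=(I-A)^{-1/2}\mathbb R^{2k}_+$, and let $\Lambda$ be the first Dirichlet eigenvalue of the spherical Laplacian on the intersection of $K$ with the unit sphere. Let $p$ be the positive root of $p(p+2k-2)=\Lambda$, and put $\kappa=(p-2k)/3$.*

Equivalently, $p$ is the degree of the positive homogeneous harmonic function on $K$ that vanishes on the boundary.

**Theorem 1** *Assume (A1) and (A2), and let $P_n(\epsilon)$ be the probability that the sample game has an $\epsilon$-equilibrium.*

*a. There is a constant $C$ such that, for all large $n$ and all $0\le\epsilon\le n^{-2/3}$,*

$$(\log n)^{-C}\le\frac{P_n(\epsilon)}{(n^{2/3}\epsilon+n^{-1/3})^{3\kappa}}\le(\log n)^{C}.$$

*In particular, a pure equilibrium exists with probability $n^{-\kappa}(\log n)^{O(1)}$.*

*b. The exponent satisfies*

$$\kappa\ge\tfrac13\Big(\sqrt{(3k-1)^2+16R^2}-(3k-1)\Big)>0 .$$

*c. If $k=2$, then $\kappa=\frac23\big(\pi/\arccos r_{12}-2\big)$.*

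The range of tolerances is essentially complete. By (2) and (4) below, $x^*$ itself is an $n^{-2/3}\log^2n$-equilibrium with probability tending to one.

A small amount of randomization does not restore existence. Recall that a *coarse correlated equilibrium* is a distribution of price vectors under which no firm gains in expectation by switching to a fixed price. Every mixed Nash equilibrium is one.

**Corollary 1** *Assume (A1) and (A2), and let $n^{-1}\le\rho\le n^{-1/3}$. For large $n$, the probability that the sample game has a coarse correlated equilibrium whose support has diameter at most $\rho$ is at most $(\log n)^C(n^{1/3}\rho)^{3\kappa/2}$.*

We close this section by comparing these results with earlier work.

Existence and convergence results for sample-path solutions include those of King and Rockafellar (1993), Gürkan, Özge, and Robinson (1996) and, for games, Xu and Zhang (2013). Davis, Drusvyatskiy, and Jiang (2024) prove asymptotic optimality in a regular setting. The sample data in these works have continuity properties that our payoffs lack. Kim and Pollard (1990) treat discontinuous objectives with one optimizer, and the scales $n^{-1/3}$ and $n^{-2/3}$ come from their theory.

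Caplin and Nalebuff (1991) prove existence of price equilibria for a continuum of consumers under concavity conditions on the density. It has long been known that atoms in the consumer distribution can destroy pure equilibria (Shilony 1977). Bortolomiol, Lurkin, and Bierlaire (2021) use simulated choices to search heuristically for approximate equilibria. We know of no earlier determination of the existence probability. Since the sample game is also an actual market with $n$ consumers, Theorem 1 shows that a large random finite market typically does not inherit the pure equilibrium of its continuum model.

Existence probabilities have been studied extensively for finite games with random payoff tables (Rinott and Scarsini 2000; Amiet et al. 2021; Pradelski and Tarbush 2025). Our payoffs are instead strongly dependent across nearby prices, and this dependence produces the exponent.

The proof uses first and second moments over many scales, as in the study of Brownian cone points (Evans 1985). It also uses log-concavity of a survival probability as a function of the barrier, an idea found in Mallein and Miłoś (2018). The main step is Lemma 3, which shows that equilibria do not occur in large clusters.

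## 3 PROOFS

Positive constants $c,C$ depend only on the model and may change from line to line. Price vectors carry the maximum norm. Put

$$\ell=\log n,\quad \mu=n^{-1/3},\quad T=n^{2/3},\quad \delta=\ell\mu,\quad h=\max(1,n\epsilon).$$

Then $1\le h\le\sqrt T$. Part (a) asserts that $P_n(\epsilon)$ is within a factor $\ell^C$ of

$$Q=(h^2/T)^{p/2-k}.$$

An event is *negligible* if its probability is $O(n^{-a})$ for every $a$. Its complement holds *with overwhelming probability* (w.o.p.). Negligible terms can be absorbed in any bound of size at least $n^{-C}$, and we absorb them without comment.

### 3.1 Localization

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi 2005, Section 5). They imply that in a class of sets of bounded VC dimension, w.o.p. every set satisfies

$$|\text{sample count}-m|\le C(\ell\sqrt m+\ell^2),\tag{1}$$

where $m$ is its expected count.

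The buyers of a product form a polyhedron. Those gained or lost when one price changes by $s$ form a difference of polyhedra, with expected count $O(n|s|)$. Write $\Delta_i(x,s)=L_i(x+se_i)-L_i(x)$, and define $\Delta_{n,i}$ in the same way from $L_{n,i}$. By (1), w.o.p., for all feasible $x,s$ and any fixed $\eta>0$,

$$|\Delta_{n,i}-\Delta_i|\le C\big(\ell\sqrt{|s|/n}+\ell^2/n\big)\le\eta s^2+C_\eta\ell^{4/3}\mu^2.\tag{2}$$

The $L_i$ are $C^2$, and (A2) has two consequences. First, for every $x$ there are $i$ and a feasible $s$ with

$$|s|\le C|x-x^*|,\qquad \Delta_i(x,s)\ge c|x-x^*|^2.\tag{3}$$

Near $x^*$, take a short gradient step and use nonsingularity of $M$. Elsewhere, use compactness and uniqueness of the equilibrium.

Second, for $x$ near $x^*$ and all feasible $s$,

$$\Delta_i(x,s)\le C|x-x^*||s|-cs^2.\tag{4}$$

For small $s$ this follows from $M_{ii}>0$. For other $s$ it follows from uniqueness of the best reply.

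Combining (2)–(4), we find that w.o.p.:

* **(L1)** every $\epsilon$-equilibrium is within $\delta$ of $x^*$;
* **(L2)** at points within $\mu$ of $x^*$, no price change with $|s|\ge\delta$ is profitable.

### 3.2 Reduction to Brownian motion

Call a consumer *local* if her two largest values $y_j$ differ by at most $5\delta$. Only local consumers can change their choice while prices stay within $2\delta$ of $x^*$.

For each pair $\{i,j\}\subset\{0,\dots,k\}$ define the slab

$$S_{ij}=\{|y_i-y_j|\le5\delta,\ \ \min(y_i,y_j)>y_l+5\delta\ \text{ for all }l\ne i,j\}.$$

These slabs are disjoint. At the prices just mentioned, a consumer in $S_{ij}$ chooses $i$ or $j$.

By (A1), on $S_{ij}$ the variable $y_i-y_j$ has density $w_{ij}+O(\delta)$ throughout $[-5\delta,5\delta]$. Put $\nu=n(1-C_0\delta)$, with $C_0$ a large constant. Independently mark consumers in the slabs as *regular*, with probabilities chosen so that this density becomes exactly $(\nu/n)w_{ij}$ for regular consumers. Call all other consumers *residual*.

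Use the coordinates $z=\nu(x-x^*)$, with $z_0=0$, and $s=\pm t/\nu$, with $t\ge0$. The gain from a deviation, measured in customers, is

$$G_i^\pm(z,t)=\frac{n\Delta_{n,i}(x,s)}{x_i+s-\gamma_i}=N_i(x+se_i)-N_i(x)+\frac{sN_i(x)}{x_i+s-\gamma_i}.\tag{5}$$

Let $\zeta_i^\pm(z,t)$ be the change in the number of regular buyers of $i$, minus its mean $\mp\lambda_it$. Inequalities for $G$ and $\zeta$ are understood to hold for all $2k$ coordinates.

**Lemma 1** *There are constants $C_*,c_*>0$ such that, w.o.p., the following hold for all $|z|\le\nu\delta$ and $0\le t\le\nu\delta$.*

*a. $|G-\zeta|\le C\ell^3+C\ell\mu t$.*

*b. If $|z|\le\nu\mu$, then $G\le\zeta+C\ell^3+C_*\mu t-c_*t^2/n$.*

*c. If no residual consumer changes her choice in the deviation, then $|G-\zeta|\le C\ell\mu t$.*

*Proof.* The expected number of consumers who change their choice is $n|s|(\lambda_i+O(\delta))$. The regular ones account for $\nu|s|\lambda_i$. The residual count therefore has mean $O(\ell\mu t)$. By (1), it differs from its mean by at most

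$$C(\ell\sqrt{\ell\mu t}+\ell^2)\le C(\ell^3+\mu t).$$

The last term of (5) differs from its mean by $O(\ell t/\sqrt n)=O(\mu t)$. Hence

$$G=EG+\zeta+O(\ell^3+\mu t).$$

Now $EG=n\Delta_i/(x_i+s-\gamma_i)$. This is $O(\ell\mu t)$ because $\partial_iL_i(x^*)=0$, which gives (a). Bounding it instead by (4) gives (b).

The first-order condition reads $q_i(x^*)=(x_i^*-\gamma_i)\lambda_i$. So the last term of (5) is $\pm\lambda_it+O(\ell\mu t)$, which gives (c). ∎

We next replace the sample size by a Poisson variable of mean $n$. Let $\pi_n=O(\delta)$ be the probability of being local. On configurations of $m$ marked local consumers, the likelihood ratio of the original model to the Poisson model is

$$\frac{P\{\mathrm{Poisson}(n-n\pi_n)=n-m\}}{P\{\mathrm{Poisson}(n)=n\}}.$$

By Stirling's formula this lies between two positive constants when $|m-n\pi_n|\le\sqrt n$. That condition holds w.o.p. in both models. Therefore:

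* **(P)** The probabilities of an event determined by the marked local consumers agree in the two models, up to constant factors and negligible terms.

In the Poisson model, the values $\nu(y_i-y_j)$ of the regular consumers in $S_{ij}$, $i<j$, form independent Poisson processes of rates $w_{ij}$. These processes are independent of the residual consumers.

By the Komlós–Major–Tusnády approximation (Ethier and Kurtz 1986, Section 7.5), a compensated Poisson process on an interval of length at most $n$ can be coupled to a Brownian motion with uniform error at most $\ell^2$, w.o.p. This gives independent two-sided Brownian motions $B_{ij}$, $i<j$, with variance rates $w_{ij}$. Define

$$\beta_{ij}(z,t)=B_{ij}(z_i-z_j+t)-B_{ij}(z_i-z_j),$$
$$\beta_{ji}(z,t)=B_{ij}(z_i-z_j)-B_{ij}(z_i-z_j-t).$$

For an ordered pair $(i,j)$, the process $\beta_{ij}$ approximates the centered number of consumers who prefer $i$ to $j$ by at most $t/\nu$. Put

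$$\xi_i^+=-\sum_{j\ne i}\beta_{ij},\qquad \xi_i^-=\sum_{j\ne i}\beta_{ji}.$$

Then, w.o.p., uniformly over the range of Lemma 1 and over $|u|,|u'|\le n$,

$$|\zeta-\xi|\le C\ell^2,\qquad |B_{ij}(u)-B_{ij}(u')|\le\ell\sqrt{\max(1,|u-u'|)}.\tag{6}$$

We attach the $B_{ij}$ to the original model using the same conditional distribution given the local consumers. Then (P) also covers events that involve them, and (6) holds w.o.p. in both models.

In the remaining subsections, probabilities refer to the Poisson model unless we say otherwise. For fixed $z$, the $\beta_{ij}(z,\cdot)$ are independent Brownian motions. Thus $\xi(z,\cdot)$ is a $2k$-dimensional Brownian motion. Its coordinates $\xi_i^\pm$ have variance rate $\lambda_i$, and its only nonzero cross-covariance rates are $-w_{ij}$, between $\xi_i^+$ and $\xi_j^-$. Its correlation matrix is $I-A$.

### 3.3 Survival in the cone

Start a standard Brownian motion at a fixed interior point of $K$. The probability that it stays in $K$ until time $t$ is asymptotic to a positive multiple of $t^{-p/2}$. The same is true if we also require the endpoint to have norm at most $\sqrt t$. See DeBlassie (1987), Bañuelos and Smits (1997), and the heat-kernel asymptotics stated in Denisov and Wachtel (2015).

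By Brownian scaling, these facts give

$$P\{\xi\le H\text{ on }[0,t]\}\le C(H^2/t)^{p/2}\tag{7}$$

for all $H,t>0$. When $H^2\le t$, they also give

$$P\{\xi\le H\text{ on }[0,t],\ |\xi(t)|\le C\sqrt t\}\ge c(H^2/t)^{p/2}.\tag{8}$$

Put $T'=T/\ell^6$.

**Lemma 2** *a. If $H\ge1$ and $0<b\le T'$, then*

$$P\{\xi(t)\le H+k\ell^2\mu t\text{ for }t\le b\}\le C(H^2/b)^{p/2}.$$

*The same holds, with $1$ in place of $p$, for a scalar Brownian motion of fixed positive variance rate.*

*b. If $0<H\le\sqrt T$, then*

$$P\{\xi(t)\le H-C_*\mu t+c_*t^2/n\text{ for all }t\ge0\}\ge c(H^2/T)^{p/2}.$$

*Proof.* In (a), the drift has size $O(1/(\ell\sqrt b))$. The Cameron–Martin density that removes it is therefore bounded when the endpoint has norm at most $\ell\sqrt b$. Larger endpoints are negligible. Apply (7), or the reflection principle in the scalar case.

For (b), choose a constant $J\ge1$ such that $c_*t^2/n-C_*\mu t\ge\mu t$ for $t\ge JT$. On $[0,JT]$, the Cameron–Martin density for the drift $C_*\mu$ is bounded below when the endpoint is $O(\sqrt T)$. By (8), the event

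$$\xi(t)\le H-C_*\mu t\quad\text{for }t\le JT$$

has probability at least $c(H^2/T)^{p/2}$. Independently, the event that $\xi(t)-\xi(JT)\le\mu t$ for all $t\ge JT$ has a positive probability, which by scaling does not depend on $n$. The two events together imply the required one. ∎

### 3.4 The two-point estimate

Call a point $z$ of the grid $h^2\mathbb Z^k$ *persistent* if

$$\xi(z,t)\le\ell^4h+\ell^2\mu t\quad\text{for }0\le t\le T'.$$

By Lemma 2(a),

$$P\{z\text{ is persistent}\}\le\ell^C(h^2/T)^{p/2}.\tag{9}$$

**Lemma 3** *Let $Z$ be the number of persistent grid points with $|z|\le2T$. Then $EZ^2\le\ell^CQ$.*

*Proof.* If $h^2\ge T'$, there are at most $\ell^C$ grid points and $Q\ge\ell^{-C}$, so the claim is immediate. Assume $h^2<T'$.

*Step 1: separating the scales.* Fix grid points $z,z'$, and put $u=z'-z$, with $u_0=0$. Arrange $u_0,\dots,u_k$ in increasing order, and let $g_1,\dots,g_k$ be the successive gaps. Let

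$$h^2=\tau_0<\tau_1<\dots<\tau_J=T'$$

list $h^2$, $T'$, and all the numbers $|u_i-u_j|$ between them. The number $J$ is bounded in terms of $k$. For $m<J$, let $d_m$ be the number of gaps exceeding $\tau_m$.

Call $m$ *wide* if $\tau_{m+1}\ge32\tau_m$, and in that case put $a=4\tau_m$ and $b=\tau_{m+1}/4$. Every $|u_i-u_j|$ is at most $\tau_m$ or at least $\tau_{m+1}$. Hence, for wide $m$, the condition $|u_i-u_j|\le\tau_m$ is an equivalence relation on $\{0,\dots,k\}$, with $d_m+1$ classes.

For $0\le t\le b-a$ set

$$\alpha_{ij}(t)=\beta_{ij}(z,a+t)-\beta_{ij}(z,a).$$

When $i$ and $j$ belong to different classes, define $\alpha'_{ij}$ in the same way from $z'$.

All these processes, over all ordered pairs and all wide $m$, are independent. To see this, fix $i<j$ and write $d=|u_i-u_j|$. The primed processes use increments of $B_{ij}$ at distances between $3d/4$ and $5d/4$ from $z_i-z_j$. The unprimed ones use distances at most $d/4$ or at least $4d$. Processes of the same kind plainly use disjoint intervals.

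*Step 2: consequences of persistence.* Suppose that $z$ and $z'$ are persistent and that (6) holds. Fix a wide $m$, and put

$$\phi(t)=C\ell^4\sqrt a+k\ell^2\mu t.$$

We have $|\xi(z,a)|\le C\ell\sqrt a$, $h\le\sqrt a$, and $\ell^2\mu a\le\sqrt a$. Persistence of $z$ therefore gives, for every firm $i$,

$$-\sum_{j\ne i}\alpha_{ij}\le\phi,\qquad\sum_{j\ne i}\alpha_{ji}\le\phi\qquad\text{on }[0,b-a].\tag{10}$$

Similar inequalities hold at $z'$. When $i$ and $j$ are in the same class, (6) lets us replace the increment at $z'$ by $\alpha_{ij}$, with error $O(\ell\sqrt a)$.

Sum the inequalities at $z'$ over a class $S$ that does not contain $0$. With

$$Y_S=\sum_{\substack{i,j\in S\\ i\ne j}}\alpha_{ij},\qquad E_S^+=-\sum_{i\in S,\ j\notin S}\alpha'_{ij},\qquad E_S^-=\sum_{i\in S,\ j\notin S}\alpha'_{ji},$$

we obtain, for a suitable constant in $\phi$,

$$E_S^+-Y_S\le\phi,\qquad E_S^-+Y_S\le\phi\qquad\text{on }[0,b-a].\tag{11}$$

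The same process $Y_S$ appears with opposite signs, because a customer lost by one member of $S$ to another is also a customer gained within $S$.

*Step 3: the cost of the second point.* Condition on the unprimed processes. Let $F(Y)$ be the conditional probability that (11) holds for all $d_m$ classes not containing $0$.

First impose the inequalities at finitely many times only. They define a convex set in $(E,Y)$, and $E$ is Gaussian. By the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave, $F$ is log-concave.

The substitution $\alpha'_{ij}\mapsto-\alpha'_{ji}$ preserves the joint law and exchanges $E_S^+$ with $E_S^-$ for every $S$. Thus $F(Y)=F(-Y)$, and log-concavity gives

$$F(Y)\le F(0).$$

Any two distinct processes among the $E_S^\pm$ have nonpositive covariance. By Slepian's (1962) inequality, $F(0)$ is at most its value for independent processes with the same individual laws.

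Now let the finite set of times become dense. Each $E_S^\pm$ has positive variance rate, because $0\notin S$. Applying the scalar case of Lemma 2(a) to these $2d_m$ processes gives

$$F(Y)\le\ell^C(\tau_m/\tau_{m+1})^{d_m}.$$

By the vector case of that lemma, (10) has probability at most $\ell^C(\tau_m/\tau_{m+1})^{p/2}$.

*Step 4: summation.* The events for different wide $m$ are independent, and omitting an index that is not wide changes the following product only by a constant. Therefore

$$P\{z,z'\text{ persistent}\}\le\ell^C\prod_{m<J}\Big(\frac{\tau_m}{\tau_{m+1}}\Big)^{p/2+d_m}=\ell^C\Big(\frac{h^2}{T'}\Big)^{p/2}\prod_{l=1}^k\frac{h^2}{\tilde g_l},$$

where $\tilde g_l$ is $g_l$ truncated to the interval $[h^2,T']$.

Given $z$, the point $z'$ is determined by the ordering of the $u_i$ and by the gaps. Each gap is a multiple of $h^2$ no larger than $8T$, and the sum of $h^2/\tilde g$ over such multiples is $O(\ell^6)$. Summing over $z'$, and then over the $O((T/h^2)^k)$ points $z$, proves the lemma. ∎

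### 3.5 Proof of Theorem 1(a)

*Upper bound.* Suppose the original sample game has an $\epsilon$-equilibrium. By (L1), w.o.p. its coordinate satisfies $|z|\le\nu\delta$, and there $G\le Ch$. By Lemma 1(a) and (6), the nearest grid point is then persistent.

There are at most $\ell^C(T/h^2)^k$ such grid points. Hence (9) and (P) give $P_n(\epsilon)\le\ell^CQ$.

*Lower bound when $h\ge\ell^4$.* Fix a small constant $c_0>0$. Let $Y$ count the grid points with $|z|\le\nu\mu$ for which

$$\xi(z,t)\le c_0h-C_*\mu t+c_*t^2/n\quad\text{for all }t\ge0.$$

Lemma 2(b) gives $EY\ge cQ$. Every such point is persistent, so $Y\le Z$. By Lemma 3,

$$P\{Y>0\}\ge(EY)^2/EY^2\ge\ell^{-C}Q.$$

By (P), the same bound holds in the original model. There, Lemma 1(b) and (6) show that w.o.p. every counted point has $G\le2c_0h$. Together with (L2), this makes it an $\epsilon$-equilibrium if $c_0$ is small enough.

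*Lower bound for exact equilibria.* It remains to treat $\epsilon=0$ and $h=1$. This also covers $h\le\ell^4$, where $Q$ changes by at most a factor $\ell^C$.

Choose $t_1=4^jt_*\in[\ell^{10},4\ell^{10})$, where $j$ is an integer and $t_*$ is a constant specified below. Call a point $z$, not necessarily on the grid, *certified* if $|z|\le\nu\mu$ and the following hold.

1. Each firm $i$ has a regular consumer in $S_{i0}$ with $v_i=x_i$.
2. No residual consumer changes her choice when one firm changes its price by at most $t_1/\nu$.
3. $\zeta(z,t)\le-n^{-1/4}t$ for $0\le t\le t_1$.
4. $\zeta(z,t)\le-\ell^4-C_*\mu t+c_*t^2/n$ for $t_1\le t\le\nu\delta$.

Certification depends only on local consumers. In the original model, w.o.p. every certified point is an exact equilibrium. This follows from Lemma 1(c) for $t\le t_1$, from Lemma 1(b) for $t_1\le t\le\nu\delta$, and from (L2) for larger deviations.

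Let $Y$ now be the number of certified points. We apply the Mecke formula (Last and Penrose 2017, Chapter 4) to the $k$ Poisson processes in condition 1. It expresses $EY$ as $\prod_iw_{i0}$ times the integral, over $|z|\le\nu\mu$, of the probability of conditions 2–4 after one such consumer is added for each firm.

The added consumer buys at price $x_i$ and is lost at any higher price. She has no effect on the other firms. Thus, for $t>0$,

$$\zeta_i^+=\lambda_it-1-\sum_{j\ne i}\Pi_{ij}(t),\qquad \zeta_i^-=\sum_{j\ne i}\Pi_{ji}(t)-\lambda_it,\tag{12}$$

where the $\Pi_{ij}$, indexed by ordered pairs, are independent Poisson processes of rates $w_{ij}$. Condition 2 is independent of these processes. It has probability $1-O(\delta t_1)$.

The increments of (12) form a centered Lévy process with the same nonsingular covariance as $\xi$. By Donsker's theorem we can choose $t_*$ so that the following holds for every $t\ge t_*$. With probability at least $c$, all coordinates of the increment over $[t,4t]$ stay below $\frac12\sqrt t$ and end below $-\sqrt t$. We also take $t_*$ large enough that $\lambda_it_*\ge\sqrt{t_*}\ge1$ for every $i$.

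To start the process, require that each $\Pi_{i0}$ have more than $\lambda_it_*+\sqrt{t_*}$ arrivals before time $1/(2\lambda_i)$. Require also that the remaining processes $\Pi_{ij}$ have no arrivals before $t_*$. This event has a fixed positive probability. On it,

$$\zeta_i^+\le-\tfrac12,\qquad\zeta_i^-=-\lambda_it\qquad\text{for }0<t\le t_*,$$

and $\zeta(t_*)\le-\sqrt{t_*}$.

Apply the Donsker estimate successively at $t_*,4t_*,\dots,t_1/4$. There are $O(\log\ell)$ steps. With probability at least $\ell^{-C}$, therefore, condition 3 holds and $\zeta(t_1)\le-\sqrt{t_1}\le-\ell^5$.

The increments after $t_1$ are independent of this event. Couple them to a Brownian motion with error $O(\ell^2)$, and apply Lemma 2(b) with $H=1$. Condition 4 then holds with conditional probability at least $cT^{-p/2}$. Integrating over $z$ gives

$$EY\ge\ell^{-C}T^{k-p/2}=\ell^{-C}Q.$$

By conditions 3 and 4 and by (6), w.o.p. the grid point nearest to any certified point is persistent. Also w.o.p., each Poisson process in condition 1 has at most $\ell^2$ points in any unit interval. Hence $Y\le\ell^{2k}Z$ w.o.p.

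The variable $Y$ is at most a product of $k$ Poisson counts with means $O(n)$. The exceptional event thus contributes negligibly to $EY^2$, and Lemma 3 gives $EY^2\le\ell^CQ$. It follows that $P\{Y>0\}\ge\ell^{-C}Q$. Property (P) transfers this bound to the original model. ∎

### 3.6 Proof of Theorem 1(b,c)

Use coordinates $a\in\mathbb R_+^{2k}$ on $K$. In these coordinates the Laplacian and the squared radius are

$$\mathcal L=\sum_{\alpha,\beta}(I-A)_{\alpha\beta}\partial_\alpha\partial_\beta,\qquad \varrho^2=a^\top(I-A)^{-1}a.$$

Let $U=\prod_\alpha a_\alpha$. The entries of $A$ are nonnegative and sum to $2R$, so the Cauchy–Schwarz inequality gives

$$-\frac{\mathcal LU}{U}=\sum_{\alpha\ne\beta}\frac{A_{\alpha\beta}}{a_\alpha a_\beta}\ge\frac{4R^2}{a^\top Aa}\ge\frac{16R^2}{\varrho^2}.$$

The last step applies $t\le1/(4(1-t))$, valid for $t<1$, to the eigenvalues of $A$.

Since $U$ is homogeneous of degree $2k$, its restriction to the sphere satisfies

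$$-\Delta_{\rm sphere}U\ge\big(2k(4k-2)+16R^2\big)U.$$

A positive supersolution bounds the first Dirichlet eigenvalue from below (Barta 1937). Therefore

$$(p+k-1)^2=\Lambda+(k-1)^2\ge(3k-1)^2+16R^2,$$

which is (b).

If $k=2$, the cone $K$ is the product of two planar wedges, corresponding to $(\xi_1^+,\xi_2^-)$ and $(\xi_2^+,\xi_1^-)$. Each has angle $\theta=\arccos r_{12}$ and a positive harmonic function of degree $\pi/\theta$ that vanishes on its boundary. Multiplying the two functions gives $p=2\pi/\theta$, which is (c). ∎

### 3.7 Proof of Corollary 1

Let $x$ belong to the support. Fix a firm $i$ and an alternative price $x_i+s$. Compare the gain from switching to this price at $x$ with the gain from switching to it at any other support point.

By (1), the sampling errors in the two gains differ by $O(\ell^2\sqrt{\rho/n})$, uniformly and w.o.p. By smoothness and $\partial_iL_i(x^*)=0$, the limit gains differ by $O(\rho(|s|+|x-x^*|+\rho))$. The gain averaged over the equilibrium distribution is nonpositive, so

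$$\Delta_{n,i}(x,s)\le C\ell^2\sqrt{\rho/n}+C\rho(|s|+|x-x^*|+\rho).$$

With (2) and (3), this gives $|x-x^*|\le C\delta$. By (2) and (4), deviations larger than a sufficiently large multiple of $\delta$ are then unprofitable.

Since $\rho\delta\le\ell\sqrt{\rho/n}$, the point $x$ is a $C\ell^2\sqrt{\rho/n}$-equilibrium. If this tolerance is at most $n^{-2/3}$, apply Theorem 1(a). Otherwise the asserted bound exceeds one for a suitable $C$. ∎

## 4 APPLICATION: LOGIT PRICING

In this section we evaluate the exponent for logit demand and contrast the two forms of the sample-path method.

Let $v_i=b_i+\varepsilon_i-\varepsilon_0$, where the $b_i$ are constants and the $\varepsilon_j$ are independent standard Gumbel variables. The resulting multivariate logistic density satisfies (A1). The limit game has a unique equilibrium (Milgrom and Roberts 1990), which is interior when the upper price bounds are large enough. Moreover,

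$$-\partial_i^2\log L_i=(x_i-\gamma_i)^{-2}+q_i(1-q_i)>\sum_{j\ne0,i}q_iq_j=\sum_{j\ne0,i}|\partial_i\partial_j\log L_i|.$$

Thus best replies are unique and $M$ is strictly diagonally dominant, so (A2) holds.

The diversion ratios are $D_{ij}=q_j/(1-q_i)$, evaluated at $x^*$. The exponent therefore depends only on the equilibrium market shares. Table 1 gives values of the formula in Theorem 1(c).

**Table 1: The exponent for a symmetric logit duopoly**

| Share of each firm | Diversion ratio | $\kappa$ |
|---|---|---|
| 0.10 | 1/9 | 0.102 |
| 0.25 | 1/3 | 0.368 |
| 1/3 | 1/2 | 2/3 |
| 0.40 | 2/3 | 1.157 |
| 0.45 | 9/11 | 2.086 |

If all $k+1$ options have equal shares, then $R=k-1$, and the lower bound in Theorem 1(b) is asymptotic to $2k/3$. For $k=3$ it already exceeds $1.10$. Whenever $\kappa>1$, the Borel–Cantelli lemma shows that almost surely only finitely many sample sizes admit a pure equilibrium.

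The derivative form of the method behaves in the opposite way. Under (A1), let $\mathcal C_i$ be the set of valuations that choose $i$ at zero prices. Then

$$q_i(x)=\int_{\mathcal C_i}\varphi(y+x)\,dy.$$

When $\varphi$ can be evaluated, importance sampling from a density proportional to $e^{-c|y|}$ gives unbiased estimates of this integral. The estimates and their first two derivatives are bounded on the price box, so the estimated first-order conditions are continuous and converge uniformly almost surely. Since $M$ is nonsingular, Theorem 1 of Gürkan, Özge, and Robinson (1996) applies. Almost surely, these equations have solutions for all large $n$, and those solutions converge to $x^*$.

Thus, in a three-firm logit market with equal shares for all four options, the derivative form is almost surely eventually solvable, while the direct form is almost surely eventually unsolvable in pure strategies.

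## 5 CONCLUSIONS

Under (A1) and (A2), we have determined up to logarithmic factors the probability that a simulated discrete-choice market has an exact price equilibrium, or an approximate one with tolerance at most $n^{-2/3}$. The probability of an exact equilibrium decays polynomially for every $k\ge2$, with an exponent fixed by the diversion ratios. Tolerances polynomially smaller than $n^{-2/3}$ do not repair the failure, nor does randomization over ranges polynomially smaller than $n^{-1/3}$. For these models, replacing the step functions by continuous first-order conditions decides whether there is a solution to compute.

We have not removed the logarithmic factors. Our argument also relies on the products being substitutes, which supplies the cancellation in (11). Complementary products and multiproduct firms are not covered.
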